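# A Short Convergence Proof for the Inertial Popov Subgradient Extragradient Method for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Rehman, Kumam, Shutaywi, Alreshidi and Kumam for the inertial Popov subgradient extragradient method. The setting is theirs: a solvable pseudomonotone equilibrium problem in a Hilbert space, with convexity, weak upper semicontinuity and Lipschitz-type conditions, and non-decreasing inertial parameters bounded by some $\vartheta<\sqrt5-2$. As in the original proof, the half-spaces used by the method must contain the feasible set, and an example shows that this cannot be omitted. The key observation is that the error caused by inertia and the error caused by Popov's delayed evaluation satisfy the same summed estimate. This removes the need for a tuned Lyapunov function and for the Alvarez–Attouch lemma, and it enlarges the step-size range whenever $\vartheta>0$. Strong convergence for strongly pseudomonotone problems with vanishing, non-summable step sizes follows in a few more lines.

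**Keywords:** equilibrium problem; Popov's method; inertial method; pseudomonotone bifunction; Lipschitz-type condition; variational inequality

## 1. Introduction

The equilibrium problem (EP) of Blum and Oettli [1] asks for a point $\xi$ of a closed convex set $K$ such that $f(\xi,y)\ge0$ for every $y\in K$. Convex minimization, variational inequalities, saddle point problems and Nash games all fit this format.

Popov's method [2] saves work by reusing an evaluation from the preceding iteration. The subgradient extragradient method [3] saves work by replacing $K$ with a half-space in one of its two subproblems. Malitsky and Semenov [4] combined these devices for variational inequalities. For equilibrium problems, Popov's method was studied in [5] and the combined method in [6,7].

Inertial extrapolation goes back to Polyak [8], and its usual analysis in Hilbert space is due to Alvarez and Attouch [9]. One builds a decreasing Lyapunov function, deduces that the squared increments are summable, and applies a lemma on second-order recursive inequalities. Rehman et al. [10] added inertia to the method of [6,7] and proved weak convergence in this way. Their proof uses two nested energies, three sequences of coefficients and three successive summability arguments before it reaches that lemma. Later analyses of related inertial methods [11,12] also follow the pattern of [9]. We know of no earlier simplification of the proof in [10].

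In this paper we prove the main result of that article, [10] (Theorem 1), by direct summation. The method produces sequences $u_n$, $v_n$ and $\rho_n=u_n+\vartheta_n(u_n-u_{n-1})$, and the difficulty is to control the increments of $u_n$ and $v_n$ together. We use the identities

$$
\begin{aligned}
u_{n+1}-u_n&=\vartheta_n(u_n-u_{n-1})+(v_n-\rho_n)+(u_{n+1}-v_n),\\
v_n-v_{n-1}&=\vartheta_n(u_n-u_{n-1})+(v_n-\rho_n)+(u_n-v_{n-1}).
\end{aligned}\tag{1}
$$

The right-hand sides differ only by a shift of index in the last term. After summation the shift costs only an additive constant, so one estimate controls both increments.

Several ingredients are borrowed. The one-step inequality (Lemma 3) is the standard computation of [5–7,10]. Summing such an inequality is Popov's own approach in the non-inertial case (see [13], Section 4), and it also underlies path-length bounds in online learning [14]. The telescoping of $\|u_n-\xi\|^2-\vartheta_n\|u_{n-1}-\xi\|^2$, and its use to obtain boundedness, come from [9]. Our contribution is the common estimate drawn from (1) and the short route from it to convergence. No result of [10] is used.

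Section 2 recalls the definitions and two textbook facts. Section 3 proves the main theorem, and Section 4 deduces the strong convergence theorem of [10]. Section 5 treats variational inequalities, Section 6 shows why the half-spaces must contain $K$, and Section 7 concludes.

## 2. Background

Throughout, $K$ is a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and $f:\mathbb E\times\mathbb E\to\mathbb R$. We write $\partial f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$.

**Definition 1.** *The solution set of the equilibrium problem is*
$$SOL=\{\xi\in K: f(\xi,y)\ge0\ \text{ for all } y\in K\}.$$

**Definition 2.** *The bifunction $f$ is*

1. *pseudomonotone on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in K$;*
2. *strongly pseudomonotone on $K$, with constant $\gamma>0$, if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for $u,v\in K$;*
3. *of Lipschitz type on $\mathbb E$, with constants $L_1,L_2>0$, if for all $u,v,w\in\mathbb E$,*
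$$f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2 .$$

The first fact is the optimality condition for a proximal step.

**Lemma 1** ([15]). *Let $g:\mathbb E\to\mathbb R$ be convex and subdifferentiable, let $C\subset\mathbb E$ be non-empty, closed and convex, and let $x\in\mathbb E$ and $\lambda>0$. Then $\lambda g+\frac12\|x-\cdot\|^2$ has a unique minimizer $p$ on $C$, and there is $\omega\in\partial g(p)$ such that every $y\in C$ satisfies*
$$\langle x-\lambda\omega-p,\;y-p\rangle\le0.\tag{2}$$

Whenever points $x,p,y$ and a subgradient $\omega\in\partial g(p)$ satisfy (2), the subgradient inequality gives
$$2\lambda\big(g(y)-g(p)\big)\ge2\langle x-p,y-p\rangle=\|x-p\|^2+\|p-y\|^2-\|x-y\|^2.\tag{3}$$

The second fact is Opial's lemma.

**Lemma 2** ([16]). *Let $S\subset\mathbb E$ be non-empty. If $\|u_n-\xi\|$ converges for every $\xi\in S$, and every weak sequential cluster point of $\{u_n\}$ lies in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

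## 3. Weak Convergence of the Inertial Popov Algorithm for Pseudomonotone EP

We state the method with step sizes $\lambda_n>0$. Constant steps give Algorithm 1 of [10], and vanishing steps give Algorithm 2 of [10].

---

**Algorithm 1** (Inertial Popov subgradient extragradient method [10])

**Initialization:** Take $u_{-1},u_0,v_0\in\mathbb E$. For $n\ge0$ write $\rho_n=u_n+\vartheta_n(u_n-u_{n-1})$. Let
$$u_1=\arg\min_{y\in K}\{\lambda_0f(v_0,y)+\tfrac12\|\rho_0-y\|^2\}.$$

**Iterative steps:** For $n=1,2,\dots$ do the following.

**Step 1:** Let
$$v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\tfrac12\|\rho_n-y\|^2\}.$$

**Step 2:** Take $\omega_{n-1}\in\partial f(v_{n-1},v_n)$ such that $K$ is contained in
$$H_n=\{z\in\mathbb E:\langle\rho_n-\lambda_n\omega_{n-1}-v_n,\;z-v_n\rangle\le0\}.$$

**Step 3:** Let
$$u_{n+1}=\arg\min_{y\in H_n}\{\lambda_nf(v_n,y)+\tfrac12\|\rho_n-y\|^2\}.$$

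---

**Assumption 1.** *The set $SOL$ is non-empty, and:*

- (A1) *$f(v,v)=0$ for $v\in K$, and $f$ is pseudomonotone on $K$;*
- (A2) *$f$ is of Lipschitz type on $\mathbb E$ with constants $L_1,L_2$;*
- (A3) *$\limsup_n f(x_n,y)\le f(x,y)$ whenever $x_n,y\in K$ and $x_n\rightharpoonup x$;*
- (A4) *for every $u\in\mathbb E$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$.*

**Remark 1.** Lemma 1 provides a subgradient as required in Step 2, and the requirement is automatic when $f(v_{n-1},\cdot)$ is differentiable. In [10] the inclusion $K\subset H_n$ is not written in the algorithm, but the proof uses it, in (8) and after (42). Section 6 shows that the theorem has to be read in this way.

We measure the progress of iteration $n$ by the residual
$$r_n=\|v_n-\rho_n\|^2+\|u_{n+1}-v_n\|^2 .$$

**Lemma 3.** *Under (A2) and (A4), for all $y\in K$ and $n\ge1$,*
$$\|u_{n+1}-y\|^2\le\|\rho_n-y\|^2-(1-2\lambda_nL_2)r_n+2\lambda_nL_1\|v_n-v_{n-1}\|^2+2\lambda_nf(v_n,y).\tag{4}$$

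**Proof.** Apply (3) twice with $x=\rho_n$. The first application uses Lemma 1 for Step 3 and the inclusion $y\in H_n$. The second uses $u_{n+1}\in H_n$, which is an instance of (2). We obtain
$$
\begin{aligned}
2\lambda_n\big(f(v_n,y)-f(v_n,u_{n+1})\big)&\ge\|\rho_n-u_{n+1}\|^2+\|u_{n+1}-y\|^2-\|\rho_n-y\|^2,\\
2\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big)&\ge r_n-\|\rho_n-u_{n+1}\|^2 .
\end{aligned}
$$
Add these inequalities, and note that by (A2),
$$f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1})\le L_1\|v_n-v_{n-1}\|^2+L_2r_n .\qquad\square$$

The next lemma is the common estimate for the two increments.

**Lemma 4.** *If $0\le\vartheta_n\le\vartheta<1$, there is a constant $C$ such that, for all $N\ge1$,*
$$S_N:=\max\Big\{\sum_{n=1}^N\|u_n-u_{n-1}\|^2,\ \sum_{n=1}^N\|v_n-v_{n-1}\|^2\Big\}\le\frac{2}{(1-\vartheta)^2}\sum_{n=1}^Nr_n+C .$$

**Proof.** For any vectors $d,p,q$, convexity of the squared norm gives
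$$\|\vartheta_nd+p+q\|^2\le\vartheta_n\|d\|^2+\frac{\|p+q\|^2}{1-\vartheta_n}\le\vartheta\|d\|^2+\frac{2}{1-\vartheta}\big(\|p\|^2+\|q\|^2\big).$$
Apply this to both lines of (1) and sum over $n=1,\dots,N$. The result is
$$S_N\le\vartheta S_N+\frac2{1-\vartheta}\Big(\sum_{n=1}^Nr_n+\|u_1-v_0\|^2\Big)+\|u_1-u_0\|^2 .$$
Subtract $\vartheta S_N$ and divide by $1-\vartheta$. $\square$

Our conditions on the parameters are
$$0\le\vartheta_n\le\vartheta_{n+1}\le\vartheta<\sqrt5-2,\qquad 0<\lambda_n\le\lambda<\frac{\frac12-2\vartheta-\frac12\vartheta^2}{L_2(1-\vartheta)^2+2L_1}.\tag{5}$$
The bound on $\vartheta$ makes the numerator positive. Since $(1-\vartheta)^2-2\vartheta(1+\vartheta)=1-4\vartheta-\vartheta^2$, the bound on $\lambda$ says exactly that
$$\varepsilon:=1-2\lambda L_2-\frac{2}{(1-\vartheta)^2}\big(\vartheta(1+\vartheta)+2\lambda L_1\big)>0 .$$

**Lemma 5.** *Assume (A1), (A2), (A4) and (5), and let $\xi\in SOL$. Then:*

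1. *the sequences $r_n$, $\|u_n-u_{n-1}\|^2$, $\|v_n-v_{n-1}\|^2$ and $\lambda_n|f(v_n,\xi)|$ are summable, so in particular $u_n-\rho_n\to0$ and $v_n-\rho_n\to0$;*
2. *$\|u_n-\xi\|$ converges.*

**Proof.** Put
$$a_n=\|u_n-\xi\|^2,\qquad b_n=a_n-\vartheta_na_{n-1},\qquad e_n=\vartheta(1+\vartheta)\|u_n-u_{n-1}\|^2+2\lambda L_1\|v_n-v_{n-1}\|^2 .$$
Expanding the square gives
$$\|\rho_n-\xi\|^2=b_n+\vartheta_na_n+\vartheta_n(1+\vartheta_n)\|u_n-u_{n-1}\|^2 .$$
For $n\ge1$ we have $v_n\in K$, so $f(v_n,\xi)\le0$ by (A1). Hence (4) with $y=\xi$, together with $\vartheta_n\le\vartheta_{n+1}$, yields
$$b_{n+1}\le b_n+e_n-(1-2\lambda L_2)r_n-2\lambda_n|f(v_n,\xi)|.\tag{6}$$

Sum (6) and bound $\sum_{n=1}^N e_n$ by Lemma 4. For a constant $M$ independent of $N$, we get
$$a_{N+1}+\sum_{n=1}^N\big(\varepsilon r_n+2\lambda_n|f(v_n,\xi)|\big)\le\vartheta a_N+M.\tag{7}$$
By induction, $a_N\le\max\{a_1,M/(1-\vartheta)\}$. The sums in (7) are therefore bounded, and Lemma 4 completes the proof of part 1.

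In particular, $\sum e_n<\infty$. By (6), the bounded sequence $b_n+\sum_{k\ge n}e_k$ is non-increasing, so $b_n$ converges. Also $a_n-a_{n-1}\to0$, because $\{u_n\}$ is bounded and $u_n-u_{n-1}\to0$. Thus
$$(1-\vartheta_n)a_n=b_n-\vartheta_n(a_n-a_{n-1})$$
converges. The monotone sequence $\vartheta_n$ has a limit below $1$, so $a_n$ converges. $\square$

We can now prove the main theorem.

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with a constant step size $\lambda_n=\lambda$ and parameters satisfying (5). Then $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge weakly to the same point of $SOL$.*

**Proof.** By Lemma 5, the three sequences are bounded, and $r_n$, $v_n-v_{n-1}$ and $u_{n+1}-\rho_n$ tend to zero. For each $y\in K$ it follows that $\|u_{n+1}-y\|^2-\|\rho_n-y\|^2\to0$, and then (4) gives $\liminf_nf(v_n,y)\ge0$.

Suppose that $u_{n_k}\rightharpoonup z$. Then $v_{n_k}\rightharpoonup z$, and $z\in K$ because $K$ is weakly closed. By (A3),
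$$f(z,y)\ge\limsup_kf(v_{n_k},y)\ge0\qquad\text{for all }y\in K,$$
so $z\in SOL$. By Lemmas 2 and 5, $\{u_n\}$ converges weakly to a point of $SOL$. The sequences $\{v_n\}$ and $\{\rho_n\}$ have the same weak limit, since they differ from $\{u_n\}$ by terms tending to zero. $\square$

**Remark 2.** Theorem 1 contains [10] (Theorem 1), which has the same conditions on $\vartheta_n$ and requires
$$0<\lambda<\frac{\frac12-2\vartheta-\frac12\vartheta^2}{L_2(1-\vartheta)^2+2L_1(1+\vartheta+\vartheta^2+\vartheta^3)} .$$
The factor $1+\vartheta+\vartheta^2+\vartheta^3$ is absent from (5). The two ranges agree when $\vartheta=0$, and ours is strictly larger when $\vartheta>0$.

**Remark 3.** In [10] the iteration is stopped if $u_{n+1}=\rho_n$ and $v_n=v_{n-1}$. In that case the first two inequalities in the proof of Lemma 3 add up to $2\lambda_nf(v_n,y)\ge r_n\ge0$ for all $y\in K$. Hence $v_n$ is already a solution.

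## 4. Strong Convergence of the Inertial Popov Algorithm for Strongly Pseudomonotone EP

Lemma 5 allows variable steps, so it also yields [10] (Theorem 2). The step sizes need not be monotone.

**Assumption 2.** *The set $SOL$ is non-empty, (A1), (A2) and (A4) hold, and $f$ is strongly pseudomonotone on $K$ with constant $\gamma>0$.*

**Theorem 2.** *Let Assumption 2 hold. Run Algorithm 1 with $0\le\vartheta_n\le\vartheta_{n+1}\le\vartheta<\sqrt5-2$ and with positive step sizes such that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Then $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge strongly to the same point of $SOL$.*

**Proof.** Lemmas 3–5 use only Steps 1–3 and not the initialization. We may therefore discard finitely many iterations and assume (5). Let $\xi\in SOL$. By Lemma 5, the sequences $\|u_n-\xi\|$, $\|v_n-\xi\|$ and $\|\rho_n-\xi\|$ have a common limit, and
$$\gamma\sum_{n\ge1}\lambda_n\|v_n-\xi\|^2\le\sum_{n\ge1}\lambda_n|f(v_n,\xi)|<\infty .$$
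Since $\sum\lambda_n=\infty$, that limit is zero. $\square$

## 5. Application to Variational Inequality Problems

Let $F:\mathbb E\to\mathbb E$ be $L$-Lipschitz, and put $f(u,v)=\langle Fu,v-u\rangle$. Then $SOL$ is the solution set of the variational inequality for $F$ on $K$. Condition (A4) is clear, and (A2) holds with $L_1=L_2=L/2$, because
$$f(u,w)-f(u,v)-f(v,w)=\langle Fu-Fv,w-v\rangle\le\tfrac L2\|u-v\|^2+\tfrac L2\|v-w\|^2 .$$
Here $\omega_{n-1}=Fv_{n-1}$, and Steps 1 and 3 become the metric projections
$$v_n=P_K(\rho_n-\lambda_nFv_{n-1}),\qquad u_{n+1}=P_{H_n}(\rho_n-\lambda_nFv_n).$$
We call $F$ pseudomonotone, or strongly pseudomonotone, when $f$ is so. Theorems 1 and 2 specialize as follows.

**Corollary 1.** *Suppose that $F$ is $L$-Lipschitz and pseudomonotone on $K$, that $SOL\neq\emptyset$, and that $f$ satisfies (A3). Let $0\le\vartheta_n\le\vartheta_{n+1}\le\vartheta<\sqrt5-2$ and*
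$$0<\lambda_n=\lambda<\frac{1-4\vartheta-\vartheta^2}{L\big(2+(1-\vartheta)^2\big)} .$$
*Then the three sequences converge weakly to the same solution.*

Condition (A3) is automatic in finite dimensions. It is not listed in [10] (Corollary 1), but we keep it because the deduction from Theorem 1 uses it. For $\vartheta=0$ the step-size condition is Popov's bound $\lambda<1/(3L)$.

**Corollary 2.** *Suppose that $F$ is $L$-Lipschitz and strongly pseudomonotone on $K$, and that $SOL\ne\emptyset$. With parameters as in Theorem 2, the three sequences converge strongly to the same solution.*

## 6. An Example on the Choice of Subgradient

This section is not needed for the proofs above. It shows that Theorem 1 fails, even in the step-size range of [10], if Step 2 may use an arbitrary subgradient.

Let $K=\mathbb E=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and put
$$g(v)=\max\{\|v\|-1,0\},\qquad f(u,v)=\langle Ju,v\rangle+4g(v)-4g(u).$$
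We have $f(u,v)+f(v,u)=0$ and $0\in SOL$, and Assumption 1 holds with $L_1=L_2=\frac12$. No unit vector $u$ is a solution, since $f(u,-Ju)=-1$.

Take $\vartheta=0$ and $\lambda=\frac14<\frac13$. Choose a unit vector $v_0$ and set $u_0=v_0+\frac14Jv_0$, so that $u_1=v_0$. With $w_n=u_n-\frac14Jv_{n-1}$, the point $v_n$ minimizes $g+\frac12\|w_n-\cdot\|^2$. We claim that the subgradients can be chosen so that
$$\|v_{n-1}\|=1\quad\text{and}\quad1\le\|w_n\|<2\qquad\text{for all }n\ge1 .$$

This holds for $n=1$. If it holds for $n$, then $v_n=w_n/\|w_n\|$ is a unit vector. Choose $\omega_{n-1}=Jv_{n-1}+4v_n\in\partial f(v_{n-1},v_n)$. The normal vector defining $H_n$ is then $(\|w_n\|-2)v_n$, so
$$H_n=\{z:\langle v_n,z\rangle\ge1\}.$$
The point $v_n$ lies in $H_n$, so it also minimizes $g+\frac12\|w_n-\cdot\|^2$ on $H_n$. The point $u_{n+1}$ solves the same problem with $w_n$ replaced by $u_n-\frac14Jv_n$. Proximal maps are nonexpansive [15], and hence
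$$\|u_{n+1}-v_n\|\le\tfrac14\|v_n-v_{n-1}\|\le\tfrac12 .$$
Therefore
$$1\le\langle v_n,u_{n+1}\rangle=\langle v_n,w_{n+1}\rangle\le\|w_{n+1}\|\le1+\tfrac12+\tfrac14<2,$$
which proves the claim.

Thus $\{v_n\}$ stays on the unit circle and cannot converge to a solution. The stopping rule of Remark 3 is never triggered either. It would force $u_n=u_{n+1}=v_n=v_{n-1}$, and then $w_n=v_n-\frac14Jv_n$ would not be parallel to $v_n$.

## 7. Conclusions

In the inertial Popov method, the increments of the two iterated sequences have the same form up to a shift of index. One convexity inequality therefore bounds both of their square sums by the sum of the residuals. The step-size condition (5) says that the decrease in the one-step inequality outweighs this bound. Both convergence theorems of [10] follow from this comparison, the first with a larger step-size range when $\vartheta>0$ and the second without monotonicity of the step sizes. We do not claim that the range (5) is optimal.
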